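# Global Stackelberg Computation for Smoothed α-Hölder Games with Any Number of Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested optimistic search solves α-Hölder zero-sum games, with a worst-case cost of order $\epsilon^{-d/\alpha}$ in total dimension $d$. Its extension to general-sum games with any number of players was left open, because the value functions of such games are discontinuous. We answer this question in the smoothed model. Take any α-Hölder sequential game on compact convex action sets, and add arbitrarily small fractional Brownian fields of index $\beta\le\alpha$ to its payoffs. Almost surely, the resulting game has a unique and stable equilibrium outcome. Moreover, a branch-and-bound algorithm locates this outcome within $\epsilon$, with high probability, using $O(\log^{1+d/(2\beta)}(1/\epsilon))$ payoff evaluations. When $\beta<\alpha$, the cost is also polynomial in the inverse noise level. The number of players and the dimensions are fixed but arbitrary, and the players' perturbations may be correlated, so zero-sum games are included.

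## 1 INTRODUCTION

In a multi-level Stackelberg game, players move one after another, and each anticipates the reactions of those who follow. Min-max problems and bilevel programs are the two-player cases. Without convexity or differentiability, one would like a global method that only evaluates payoffs and knows when to stop.

Delage, Buffet and Dibangoye [7] gave such a method for α-Hölder zero-sum games. Their algorithm, BiDOO, nests two copies of Munos' Deterministic Optimistic Optimization (DOO) [16]. It relies on the fact that $x\mapsto\max_y f(x,y)$ is again Hölder, and its complexity is bounded through the worst case of a constant function. They leave open the extension to general-sum games with any number of players. There, the leader's value may jump wherever a follower is indifferent.

This obstacle is real. Value functions of smooth bilevel programs can be essentially arbitrary lower semicontinuous functions [4]. Global solvers therefore allow the follower a small error [14], which can move the solution arbitrarily far [2].

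Positive results are known for typical instances with one or two players. Bressan and Jiang [5] prove generic uniqueness and stability for smooth two-player games in which the leader's action is one-dimensional. Jiang et al. [11] use random linear perturbations to obtain Morse-type regularity of a smooth lower level. Maheshwari et al. [13] bound the cost of convex–nonconcave min-max search in terms of a near-optimality dimension, which enters as a parameter. For a single player, Gaussian processes have unique maximizers under mild conditions [12]. Closest to our complexity bound, Grill, Valko and Munos [8] maximize a Brownian path with $O(\log^2(1/\epsilon))$ evaluations, using its decomposition into meanders.

We work in the smoothed model of Spielman and Teng [17]: the game is arbitrary, but its payoffs carry a small Gaussian perturbation. We prove uniqueness, stability and polylogarithmic query complexity **for every number of players and every dimension** (Theorem 4.1). The guarantee concerns the exact equilibrium outcome of the perturbed game. For one player and a Brownian path, it recovers the rate of [8].

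The proof does not count discontinuities. It shows that any approximate equilibrium can be made robust by a small continuous change of payoffs, and that the noise supplies this change with positive probability at many scales. An action that looks competitive thus has a fair chance of being the best one, so few actions can look competitive. This last step is in the spirit of isolation lemmas [3, 15], and the local modification of the noise is in the spirit of finite-energy arguments in percolation [6].

Section 2 gives the background. Section 3 presents the algorithm, and Section 4 states and proves the main theorem. Section 5 discusses its limits.

## 2 BACKGROUND

*Note:* $|\cdot|$ is the supremum norm, for both actions and payoff vectors. Derivatives are measured in the induced operator norm.

### 2.1 Games and solution concepts

Let $X_i\subset[0,1]^{d_i}$, $i=1,\dots,k$, be compact convex sets with more than one point, such as cubes or simplices. Put $X=\prod_iX_i$ and $d=\sum_id_i$.

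**Definition 2.1 (Multi-level game).** A game is a bounded map $u=(u_1,\dots,u_k):X\to\mathbb R^k$. Player $i$ observes the *history* $x_{<i}$, chooses $x_i\in X_i$, and maximizes $u_i(x)$. The game is α-Hölder with constant $H$ if $|u(x)-u(x')|\le H|x-x'|^\alpha$ for all $x,x'$.

We write $ha$ for the history $h$ followed by the action $a$, and $X(h)$ for the set of plays $x\in X$ extending $h$.

**Definition 2.2 (Equilibrium).** A profile of pure strategies is a *δ-equilibrium* if, at every history, the mover gains at most $\delta$ by changing her action. Its *outcome* is the play it generates. An *equilibrium* is a 0-equilibrium, that is, a subgame-perfect one.

Every continuous game of this form has an equilibrium [9, 10]. We impose no tie-breaking rule, so optimistic and pessimistic followers are both allowed.

**Example 2.3.** On $[0,1]^2$, let $u_1=x_2-x_1$ and $u_2=\max(0,\eta-|x_2-z|)$, with $z\in[0,1]$ and $\eta>0$ unknown. The unique outcome is $(0,z)$, and the leader earns $z$. Any fixed number of queries may miss the bump. Hence the cost of finding the outcome, or the leader's payoff, within $1/4$ is unbounded even on Lipschitz games with a unique outcome.

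### 2.2 Smoothed games

A standard fractional Brownian field of index $\beta\in(0,1)$ is a continuous centered Gaussian field on $\mathbb R^d$ that vanishes at $0$ and whose increments have variance $\|x-x'\|_2^{2\beta}$.

**Definition 2.4 (Smoothed game).** Let $f$ be α-Hölder with constant $H$, where $0<\alpha\le1$. Let $\sigma>0$ and $\beta\in(0,1)$ with $\beta\le\alpha$. Let $B$ be a vector of $k$ independent standard fields of index $\beta$, and let $\ell_1,\dots,\ell_k\in\mathbb R^k$ be arbitrary Euclidean unit vectors. The smoothed game is
$$u_i=f_i+\sigma\langle\ell_i,B\rangle .$$

Orthogonal vectors $\ell_i$ give independent perturbations. Choosing $\ell_i=\pm\ell_1$ preserves a zero-sum structure, with any number of alternations. The field is drawn once, and a query at $x$ returns $u(x)$ exactly.

## 3 DOO FOR MULTI-LEVEL GAMES

DOO discards a cell when its optimistic value is below a value already secured. In a general-sum game, we apply this test to sets of possible outcomes.

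### 3.1 The pruning criterion

The following is a relaxed form of the classical backward construction of equilibrium paths [9].

**Definition 3.1.** Let $\delta>0$. For a complete play $x$, put $E_\delta(u;x)=\{x\}$. For a history $h$ of length $i-1<k$, put
$$
\begin{aligned}
\theta_\delta(u;h)&=\sup_{a\in X_i}\ \inf_{x\in E_\delta(u;ha)}u_i(x),\\
E_\delta(u;h)&=\Big\{x\in\bigcup_aE_\delta(u;ha):\ u_i(x)\ge\theta_\delta(u;h)-\delta\Big\}.
\end{aligned}\tag{1}
$$
An action $a$ is *$(u,\delta)$-live* at $h$ if some $x\in E_\delta(u;h)$ has $x_i=a$. The *live tree* $T_\delta(u;h)$ is the set of plays in $X(h)$ all of whose actions after $h$ are live. We omit $h$ when it is empty.

Any action whose infimum in (1) exceeds $\theta_\delta-\delta$ is live. Therefore $E_\delta$ is nonempty, and the supremum may be restricted to live actions. Also, $E_\delta\subset T_\delta$.

Backward induction shows that $E_\delta(u)$ contains the outcome of every δ-equilibrium. Among continuous games, it also shows that $\theta_\delta$ is lower semicontinuous in $(u,h)$ and that $E_\delta$ and $T_\delta$ have closed graphs. The events used below are therefore measurable.

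A *prefix* of a nonempty set $S\subset X(h)$ is an initial segment, of length at least that of $h$, of a play in $S$. We call $S$ *$(u,\delta)$-closed* if $ga$ is a prefix whenever $g$ is a prefix and $a$ is $(u,\delta)$-live at $g$. Such a set contains $T_\delta(u;g)$ for each of its prefixes $g$. Both $X(h)$ and $T_\delta(u;h)$ are $(u,\delta)$-closed.

**Lemma 3.2 (Comparison).** *Let $\eta\ge0$. Suppose that $S$ is both $(u,\delta)$-closed and $(w,\delta+2\eta)$-closed, and that $|u-w|\le\eta$ on $S$. Then, for every prefix $g$ of $S$,*
$$E_\delta(u;g)\subset E_{\delta+2\eta}(w;g),\qquad T_\delta(u;g)\subset T_{\delta+2\eta}(w;g).$$

*Proof.* We use backward induction. Let player $i$ move at $g$. If $ga$ is a prefix, then $E_\delta(u;ga)\subset S\cap E_{\delta+2\eta}(w;ga)$, so
$$\inf_{E_{\delta+2\eta}(w;ga)}w_i\le\inf_{E_\delta(u;ga)}u_i+\eta .$$
Taking the supremum over the actions live for $w$ gives $\theta_{\delta+2\eta}(w;g)\le\theta_\delta(u;g)+\eta$.

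If $x\in E_\delta(u;g)$, then $gx_i$ is a prefix, so $x\in E_{\delta+2\eta}(w;gx_i)$. Moreover,
$$w_i(x)\ge\theta_\delta(u;g)-\delta-\eta\ge\theta_{\delta+2\eta}(w;g)-\delta-2\eta .$$
This proves the first inclusion, which implies the second. □

Taking $w=u$ and $S=X(h)$ shows that $E_\delta$ and $T_\delta$ increase with $\delta$. In particular, a $(u,\delta)$-closed set remains closed for smaller $\delta$. The next lemma tolerates large errors on plays that are far from being live.

**Lemma 3.3 (Weighted stability).** *Suppose that $|u-v|\le\delta'/8$ on $T_{\delta'}(v;h)$ for each $\delta'\in\{2\delta,4\delta,8\delta,\dots\}$. Then $T_\delta(v;h)$ is $(u,\delta/2)$-closed, and $E_{\delta/2}(u;h)\subset E_\delta(v;h)$.*

*Proof.* For large $\delta'$ we have $T_{\delta'}(v;h)=X(h)$. By downward induction, we may thus assume that $S=T_{2\delta}(v;h)$ is $(u,\delta)$-closed. Then $S$ is both $(u,\delta/2)$-closed and $(v,\delta)$-closed. Lemma 3.2 with $\eta=\delta/4$ gives $E_{\delta/2}(u;g)\subset E_\delta(v;g)$ at every prefix $g$ of $S$. Both claims follow. □

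### 3.2 The algorithm

Partition $[0,1]^d$ into nested dyadic cubes. A *cell of depth $n$* is a nonempty intersection of $X$ with a cube of side $2^{-n}$. Each cell has a fixed *referent* point in it; for simplices, see [7, Theorem 3.4]. Let $q_n$ be the game that is constant on each depth-$n$ cell and agrees with $u$ at its referent.

The algorithm receives a positive summable sequence $(\omega_n)$. We call this sequence *valid* if $u$ varies by at most $\omega_n$ on each depth-$n$ cell. Put $\eta_n=2\sum_{j\ge n}\omega_j$.

**Algorithm 1: MultiDOO**

```
S ← X
for n = 0, 1, 2, ...
    query u at the referent of every depth-n cell in S
    run recursion (1) for q_n, with δ = η_n, on these cells only;
        let E and T be the resulting outcome set and live tree
    if the union of the dyadic cubes of E has diameter ≤ ε
        return the referent of a cell of E
    S ← T
```

Cells are products of cells of the $X_i$, so each round is a backward pass over a finite tree.

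**Proposition 3.4.** *If $(\omega_n)$ is valid, then at round $n$ the set $E$ contains every equilibrium outcome, $E\subset E_{2\eta_n}(u)$, and $T\subset T_{2\eta_n}(u)$. In particular, the returned point is within $\epsilon$ of every equilibrium outcome.*

*Proof.* We have $|q_{n+1}-q_n|\le\omega_n$ and $\eta_{n+1}+2\omega_n=\eta_n$. By Lemma 3.2, $T_{\eta_n}(q_n)$ is $(q_{n+1},\eta_{n+1})$-closed. Deleting actions that are not live does not affect (1). By induction, round $n$ therefore computes exactly $E_{\eta_n}(q_n)$ and $T_{\eta_n}(q_n)$.

Since $|q_n-u|\le\omega_n$, Lemma 3.2 gives $E_{\eta_{n+1}}(u)\subset E_{\eta_n}(q_n)\subset E_{2\eta_n}(u)$, and likewise for $T$. □

## 4 SMOOTHED α-HÖLDER GAMES

If $\beta<\alpha$, put $R=\max(1,H/\sigma)^{1/(\alpha-\beta)}$. The positive constants $c,C,\kappa$ then depend only on $X_1,\dots,X_k$, $\alpha$ and $\beta$. If $\beta=\alpha$, put $R=1$ and let the constants depend also on $H/\sigma$. The values of $c$ and $C$ may change from line to line.

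**Theorem 4.1.** *Every smoothed game $u$ has the following properties.*

**(i) Uniqueness and stability.** *Almost surely,*
$$\operatorname{diam}E_\delta(u)=\delta^{1/\beta+o(1)}\qquad(\delta\to0).$$
*Thus all equilibria have the same outcome $x^*$. Every δ-equilibrium of every game uniformly within $\delta$ of $u$ has its outcome within $\delta^{1/\beta-o(1)}$ of $x^*$.*

**(ii) Near-optimality dimension zero.** *For every $q\ge1$ and $0<\delta\le cR^{-2\beta}$, the number of cubes of side $\delta^{1/\beta}$ needed to cover $T_{\sigma\delta}(u)$ has $q$-th moment at most a constant $C_q$.*

**(iii) Complexity.** *Let $\epsilon,\zeta\in(0,1/2]$, and set*
$$\omega_n=H2^{-\alpha n}+\kappa\sigma2^{-\beta n}\sqrt{n+\log(2/\zeta)},\qquad \mathcal L=\log\frac{2R}{\epsilon\zeta}.$$
*There is an event $\Omega$ of probability at least $1-\zeta$ on which MultiDOO returns a point within $\epsilon$ of $x^*$. Its number $N$ of queries satisfies*
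$$\mathbb E[N\mid\Omega]\le C\,(R^{2d}+\mathcal L)\,\mathcal L^{d/(2\beta)} .$$

The rest of this section proves the theorem. Dividing all payoffs by $\sigma$, we assume $\sigma=1$.

### 4.1 Steering the outcome

We first show how to make an approximate equilibrium robust. Rewarding one prescribed action at each history would not give continuous payoffs, since that action jumps with the history. Instead, we offer the plans of neighboring histories simultaneously, through distinct but nearby actions.

**Lemma 4.2 (Steering).** *Let $v$ be a game, $h$ a history of length $i$, $\bar x\in E_\delta(v;h)$, and $0<r\le1$. Put*
$$\operatorname{osc}(x)=\sup\{|v(x')-v(x)|:\ x'\in X(h),\ |x'-x|\le r\}.$$
*There are $(C/r)$-Lipschitz functions $\chi_j:\mathbb R^d\to[-1,1]$, for $j>i$, with $\chi_j$ depending only on $x_{\le j}$, such that the following holds. Suppose that a game $w$ satisfies, on $X(h)$ and for all $j>i$,*
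$$
\begin{aligned}
w_j&\ge v_j+\operatorname{osc}+2\delta&&\text{where }\chi_j=1,\\
w_j&\le v_j-\operatorname{osc}-2\delta&&\text{where }\chi_j=-1 .
\end{aligned}\tag{2}
$$
*Then every $x\in E_\delta(w;h)$ satisfies $|x-\bar x|\le r$.*

*Proof.* Passing to the subgame, assume that $h$ is empty.

*Plans.* We choose $o(g)\in E_\delta(v;g)$ for every history $g$, starting from $o(\emptyset)=\bar x$. Let player $j$ move at $g$, and let $a(g)$ be her action in $o(g)$. Put $o(ga(g))=o(g)$. For any other action $a$, choose $o(ga)\in E_\delta(v;ga)$ with $v_j$ within $\delta$ of its infimum over that set. By (1),
$$v_j(o(ga))\le v_j(o(g))+2\delta\qquad\text{for all }a.\tag{3}$$

*Gates.* Let
$$\rho_0=r\min\big(1/7,\ \min_j\operatorname{diam}(X_j)/2\big),\qquad \rho_j=\rho_{j-1}/(21\cdot13^d).$$
Let $\mathcal N_j$ be a maximal $\rho_j$-separated set of histories of length $j$, with $\mathcal N_0=\{\emptyset\}$. We attach to each $\nu\in\mathcal N_j$ a history $\pi(\nu)$ of length $j$, starting from $\pi(\emptyset)=\emptyset$.

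Suppose that $\pi$ is defined on $\mathcal N_{j-1}$. For each $\nu\in\mathcal N_{j-1}$, choose $a_\nu\in X_j$ within $\rho_{j-1}$ of $a(\pi(\nu))$, in such a way that
$$0<|\nu-\nu'|\le6\rho_{j-1}\quad\Longrightarrow\quad|a_\nu-a_{\nu'}|>10\rho_j .$$
A greedy choice works. By convexity, there are $13^d$ candidates spaced $21\rho_j$ apart on a segment starting at $a(\pi(\nu))$. By a volume bound, there are fewer than $13^d$ neighbors $\nu'$, and each excludes at most one candidate.

The *gates*
$$\Gamma_\nu=\{ga:\ |g-\nu|\le3\rho_{j-1},\ |a-a_\nu|\le5\rho_j\}$$
are then pairwise disjoint. For $\mu=ga\in\mathcal N_j$, define $\pi(\mu)$ as follows.

- If $\mu\in\Gamma_\nu$, put $\pi(\mu)=\pi(\nu)\,a(\pi(\nu))$. Then $o(\pi(\mu))=o(\pi(\nu))$.
- If $\mu$ lies in no gate, choose a *parent* $\nu\in\mathcal N_{j-1}$ with $|g-\nu|\le\rho_{j-1}$, and put $\pi(\mu)=\pi(\nu)a$.

In both cases $|\pi(\mu)-\mu|\le|\pi(\nu)-\nu|+3\rho_{j-1}$. Hence $|\pi(\mu)-\mu|\le6\rho_0$ at every level. Finally, set
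$$Z_j=\{ga_\nu:\ \nu\in\mathcal N_{j-1},\ |g-\nu|\le2\rho_{j-1}\},\qquad \chi_j(x)=\max\Big(-1,\ 1-\frac{2\operatorname{dist}(x_{\le j},Z_j)}{\rho_j}\Big).$$

*Verification.* Say that a play $x$ *follows* $\mu\in\mathcal N_j$ if
$$|x_{\le j}-\mu|\le4\rho_j\quad\text{and}\quad|x-o(\pi(\mu))|\le r .$$
We claim that, for every history $g$ of length $j$, each $x\in E_\delta(w;g)$ follows some element of $\mathcal N_j$. The case $j=0$ is the lemma. The case $j=k$ holds because $\rho_k+6\rho_0\le r$.

Assume the claim for $j$. Let $g$ have length $j-1$, and let $x\in E_\delta(w;g)$. Then $x$ follows some $\mu\in\mathcal N_j$. If $\mu\in\Gamma_\nu$, then $x$ follows $\nu$, as required.

Suppose instead that $\mu$ lies in no gate, and let $\nu$ be its parent. Every history within $5\rho_j$ of $Z_j$ lies in a gate. Hence $\operatorname{dist}(x_{\le j},Z_j)>\rho_j$ and $\chi_j(x)=-1$. By (2) and (3),
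$$w_j(x)\le v_j(o(\pi(\mu)))-2\delta\le v_j(o(\pi(\nu))).$$
On the other hand, $|g-\nu|\le\rho_{j-1}+4\rho_j\le2\rho_{j-1}$, so $ga_\nu\in Z_j$. Every $x'\in E_\delta(w;ga_\nu)$ thus has $\chi_j(x')=1$. It also follows a net point within $4\rho_j$ of $ga_\nu$, and that point lies in $\Gamma_\nu$. Therefore
$$w_j(x')\ge v_j(o(\pi(\nu)))+2\delta .$$
This gives $\theta_\delta(w;g)\ge w_j(x)+2\delta$, contradicting $x\in E_\delta(w;g)$. □

### 4.2 Revealing the noise scale by scale

Fix a power of two $\Lambda$ with $\Lambda^\beta\ge8$ and $\Lambda^{1-\beta}\ge2$. Put
$$r_s=\Lambda^{-s},\qquad\delta_s=r_s^\beta,\qquad s_0=\lceil\log_\Lambda R\rceil,\qquad C_1=2d\log_2\Lambda .$$
For $s\ge s_0$ we have $Hr_s^\alpha\le C\delta_s$. Let $N_s(U)$ be the number of closed cubes of the grid $r_s\mathbb Z^d$ that meet $U$. Then $N_s(U)\le N_{s+l}(U)\le\Lambda^{dl}N_s(U)$.

We use a standard white-noise representation. Let $\psi\ge0$ be smooth and radial, with integral one and support in the Euclidean ball of radius $1/2$. Let $W$ be $\mathbb R^k$-valued white noise on $\mathbb R^d\times(0,\infty)$. For a suitable constant $c_0$, we may take
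$$B(x)=c_0\iint t^{\beta-(d+1)/2}\Big[\psi\Big(\frac{x-z}t\Big)-\psi\Big(\frac{-z}t\Big)\Big]W(dz,dt).$$
Indeed, the increment variance is finite for $0<\beta<1$, and scaling and rotation invariance make it proportional to $\|x-x'\|_2^{2\beta}$.

Let the *layer* $G_0$ be the contribution of $t>r_1$ to $(\langle\ell_i,B\rangle)_i$. For $s\ge1$, let $G_s$ be the contribution of $r_{s+1}<t\le r_s$, without the term $\psi(-z/t)$. Dropping these terms adds a random constant to each payoff, which affects neither (1) nor the algorithm. We may therefore write
$$u^s=f+G_0+\dots+G_s,\qquad u=u^\infty .$$

The layers are independent and smooth. We use two further properties.

**(P1)** The restrictions of $(G_j)_{j>s}$ to two sets at distance at least $r_s$ are independent, since they use disjoint parts of $W$.

**(P2)** Put $\|G_s\|(x)=(|G_s(x)|+r_s|\nabla G_s(x)|)/\delta_s$. For $s\ge1$, its supremum over a cube of side $r_s$ exceeds $z$ with probability at most $Ce^{-z^2/C}$. For $s=0$, the same holds for the gradient term. This follows from stationarity, scaling and the Gaussian tail of the supremum of a continuous Gaussian field on a compact set [1].

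We write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation with $G_0,\dots,G_s$ frozen at arbitrary $C^1$ functions. Define the normalized slope
$$\Delta_s=r_s|\nabla(G_0+\dots+G_s)|/\delta_s .$$
It satisfies
$$\Delta_{s+L}\le2^{-L}\Delta_s+\sum_{l=1}^L2^{l-L}\|G_{s+l}\|.\tag{4}$$
Let $T^s_A(h)=T_{A\delta_s}(u^s;h)$, and let $U^s_A(h)$ be its closed $r_s$-neighborhood in $\mathbb R^d$. Below, $A,A',y,K$ are integers, and $y_*$ is a sufficiently large integer constant.

**Definition 4.3.** Let $s\ge s_0$.

- The *size* $Y_s(h)$ is the least $y\ge y_*$ such that, for all $A\ge y$,
$$N_s(U^s_A(h))\le2^A\qquad\text{and}\qquad\Delta_s\le A^{7/8}\ \text{ on }U^s_A(h).$$
- For $l\ge1$, let $Q_l(h,s,y)$ be the event that $\|G_{s+l}\|\le(A+l)^{3/4}$ on $U^s_A(h)$ for all $A\ge y$. Put $Q=\bigcap_lQ_l$.
- The scale $s$ is *$K$-good* for $h$ if $Y_s(h)\le K$ and $Q(h,s,K)$ holds.

The size is finite and depends only on the layers up to $s$. Goodness also depends on the finer layers.

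**Lemma 4.4.** *Let $s\ge s_0$ and $y\ge Y_s(h)$, and write $Q_l=Q_l(h,s,y)$.*

*(a) We have $\mathbb P_s(Q_l^c)\le e^{-(y+l)^{4/3}}$, and hence $\mathbb P_s(Q^c)\le e^{-y^{4/3}}$.*

*(b) Suppose that $Q_l$ holds for all $l\le L$, where $0\le L\le\infty$. If $A\ge y$, $x\in T^s_A(h)$, $x'\in X$ and $|x'-x|\le r_s$, then*
$$|u^{s+L}(x')-u^s(x)|\le2A^{7/8}\delta_s\le A\delta_s/16 .$$

*(c) Under the same assumption with $1\le L<\infty$, we have $Y_{s+L}(h)\le y+C_1L$.*

*(d) For $1\le L<\infty$, we have $\mathbb E_s\,4^{Y_{s+L}(h)}\le2\cdot4^{y+C_1L}$.*

*Proof.* (a) By (P2),
$$\mathbb P_s(Q_l^c)\le\sum_{A\ge y}C\,2^A\Lambda^{dl}e^{-(A+l)^{3/2}/C},$$
which gives the claim when $y_*$ is large.

(b) The contributions of $f$, the coarse layers and the fine layers total at most
$$\Big(C+A^{7/8}+\sum_{l\ge1}8^{-l}(A+l)^{3/4}\Big)\delta_s .$$

(c) Let $A'\ge y+C_1L$ and $A=\max(y,\lceil A'/4\rceil)$. Then $A'\delta_{s+L}\le A\delta_s/2$. By (b) and Lemma 3.3, $U^{s+L}_{A'}(h)\subset U^s_A(h)$. This set meets at most $2^A\Lambda^{dL}\le2^{A'}$ cubes of scale $s+L$. Since $A+L\le A'$, inequality (4) bounds the slope on it by $\frac12A'^{7/8}+2A'^{3/4}\le A'^{7/8}$.

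(d) Apply (a) and (c) with $y+z$ in place of $y$, for each integer $z\ge0$, and sum the resulting tail bounds. □

### 4.3 Steering by the noise

When the size is bounded, the finer layers carry out the steering with probability bounded below. They can also reward the player who has just moved.

**Lemma 4.5.** *For every $K\ge y_*$, there are $p>0$ and $l_0\ge1$ with the following property. Let $s\ge s_0$, let $h$ have length $i$ with $Y_s(h)\le K$, and let $\bar x\in E_{K\delta_s}(u^s;h)$. There is an event $Q'$ with $\mathbb P_s(Q')\ge p$ on which every $x\in E_{K\delta_s}(u;h)$ satisfies*
$$|x-\bar x|\le r_s\qquad\text{and, if }i\ge1,\qquad u_i(x)\ge u^s_i(\bar x)+2K\delta_s .$$
*The event $Q'$ is obtained from $Q(h,s,K)$ by replacing $Q_{l_0}$ with another condition on $G_{s+l_0}$.*

*Proof.* Apply Lemma 4.2 with $v=u^s$, $\delta=K\delta_s$ and $r=r_s$. Extend the family $(\chi_j)$ by $\chi_i\equiv1$ if $i\ge1$, and by $\chi_j\equiv0$ for $j<i$. Choose $A\ge K$, depending only on $K$ and $k$, so that the amplitudes $D_j=4^{-j}A\delta_s/16$ satisfy
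$$(3A^{7/8}+2K)\delta_s\le D_k/6.\tag{5}$$
Put
$$S=T^s_A(h),\qquad\varphi=\max\big(0,\,1-\operatorname{dist}(\cdot,S)/r_s\big),\qquad b=\varphi\sum_{j=1}^kD_j\chi_j\ell_j .$$
The function $b$ has Euclidean norm at most $A\delta_s/48$. It is $(CA\delta_s/r_s)$-Lipschitz, and its support has volume at most $2^Ar_s^d$.

*The shift.* Let $I=(r_{s+l_0+1},r_{s+l_0}]$ and $\psi_t=t^{-d}\psi(\cdot/t)$. Let $\tilde b$ be the average of $\psi_t*b$ over $t\in I$. Choose $l_0$, independently of $s$, so that $\|\tilde b-b\|_2\le\delta_s$ everywhere.

Adding $(\langle\ell_j,\tilde b\rangle)_j$ to $G_{s+l_0}$ amounts to shifting $W$ by
$$\xi(z,t)=(c_0|I|)^{-1}\,t^{-\beta-(d-1)/2}\,b(z)\,\mathbf 1_I(t).$$
Its squared $L^2$ norm is at most
$$C\,A^2\delta_s^2\;2^Ar_s^d\;r_{s+l_0}^{-2\beta-d}=CA^22^A\Lambda^{(2\beta+d)l_0},$$
which does not depend on $s$.

Let $Q'$ be the event that the layers of $W-\xi$ satisfy $Q(h,s,K)$. By the Cameron–Martin formula, the density between the two laws has second moment $e^{\|\xi\|^2}$. Cauchy–Schwarz then gives
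$$\mathbb P_s(Q')\ge\mathbb P_s(Q)^2e^{-\|\xi\|^2}\ge e^{-\|\xi\|^2}/4,$$
and the bound on $\|\xi\|$ defines $p$.

*Its effect.* Work on $Q'$. Apply Lemma 4.4(b) to the layers of $W-\xi$ and add the shift back. This gives $|u-v|\le A'\delta_s/8$ on $T^s_{A'}(h)$ for all $A'\ge A$. By Lemma 3.3, $S$ is $(u,\delta)$-closed.

Define
$$\hat u_j=u_j-\sum_{j'<j}D_{j'}\chi_{j'}\langle\ell_j,\ell_{j'}\rangle .$$
The subtracted term is fixed before player $j$ moves. Thus $\hat u$ and $u$ have the same sets $E_\delta$ and the same live actions. On $S$, by (5),
$$|\hat u_j-v_j-D_j\chi_j|\le\sum_{j'>j}D_{j'}+3A^{7/8}\delta_s\le D_j/2.\tag{6}$$

Let $w=\hat u$ on $S$, and let $w_j=v_j+(\operatorname{osc}+2\delta)\chi_j$ on $X(h)\setminus S$. Lemma 4.4(b) with $L=0$ gives $\operatorname{osc}\le2A'^{7/8}\delta_s$ on $T^s_{A'}(h)$ for $A'\ge A$. Together with (5) and (6), this has two consequences. First, $w$ satisfies (2). Second, $|w-v|\le A'\delta_s/8$ on $T^s_{A'}(h)$ for all $A'\ge A$, so $S$ is $(w,\delta)$-closed.

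Lemma 3.2 with $\eta=0$ now gives
$$E_\delta(u;h)=E_\delta(\hat u;h)\subset E_\delta(w;h).$$
By Lemma 4.2, every $x\in E_\delta(u;h)$ is within $r_s$ of $\bar x$. If $i\ge1$, then $\hat u_i=u_i$ and $x\in S$, so
$$u_i(x)\ge v_i(x)+D_i/2\ge v_i(\bar x)+2\delta.\qquad\square$$

### 4.4 Good scales recur

**Proposition 4.6.** *For every $\lambda\ge1$ and $0\le i\le k$, there is $K$ such that, for all histories $h$ of length $i$, all $s\ge s_0$ and all $t\ge0$,*
$$\mathbb P_s\big(\text{no scale in }[s,s+t]\text{ is }K\text{-good for }h\big)\le2^{Y_s(h)-\lambda t}.$$

The rate $\lambda$ must be arbitrary, because the preceding player can seek out exceptional subgames. We argue by backward induction on the length of $h$, using the next lemma. Put $\gamma_0=1/(24d\log_2\Lambda)$.

**Lemma 4.7 (Contraction).** *Suppose that $h$ is a complete play, or that Proposition 4.6 holds for histories one step longer than $h$. Let $0<\gamma\le\gamma_0$ and $s\ge s_0$. If $y=Y_s(h)$ exceeds a constant depending on $\gamma$, and $t=\lceil\gamma y\rceil$, then*
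$$\mathbb P_s\big(Y_{s+2t}(h)>\lceil y/2\rceil\big)\le2^{-y/8}.$$

*Proof.* Put $\delta=\delta_{s+t}$, and note that $\Lambda^{dt}\le C2^{y/24}$. We first show that, with probability at least $1-2^{-y/8}$,
$$Q(h,s,y)\text{ holds}\qquad\text{and}\qquad N_s(T_\delta(u;h))\le2^{y/3}.\tag{7}$$
For a complete play, this follows from Lemma 4.4(a). Otherwise, let player $i$ move at $h$.

*Step 1: every candidate has a good scale.* Let $P$ be the set of actions that are $(u^s,y\delta_s)$-live at $h$. It is covered by $2^y$ cubes of side $r_s$. A maximal $r_{s+t}$-separated subset $\mathcal A\subset P$ therefore has at most $2^y(2\Lambda^t)^d\le4^y$ elements.

For $a\in\mathcal A$ and $A\ge y$, we have $T^s_A(ha)\subset T^s_A(h)$. Hence $Y_s(ha)\le y$. Let $K$ be given by the induction hypothesis with $\lambda=4/\gamma$. Except with probability $4^y\,2^{y-4y}=2^{-y}$, every history $ha$ with $a\in\mathcal A$ has a $K$-good scale in $[s,s+t]$.

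*Step 2: few candidates look competitive.* For $a\in X_i$, put
$$V(a)=\inf_{E_\delta(u;ha)}u_i,\qquad\Theta(a)=\sup\{V(a'):\ a'\in X_i,\ |a'-a|>2r_s\},$$
with $\sup\emptyset=-\infty$. For $a\in\mathcal A$ and $\tau\in[s,s+t]$, let $J(a,\tau,\theta)$ be the event that $Y_\tau(ha)\le K$ and that some $\bar x\in E_{K\delta_\tau}(u^\tau;ha)$ satisfies
$$u_i^\tau(\bar x)\ge\theta-K\delta_\tau .$$
For each fixed $\theta\in[-\infty,\infty)$, Lemma 4.5 at scale $\tau$ gives
$$p\,\mathbb P_s(J(a,\tau,\theta))\le\mathbb P_s(V(a)>\theta).$$

Both events depend only on the fine layers within distance $r_s$ of $X(ha)$. By (P1), these are independent of $\Theta(a)$. We may therefore substitute $\theta=\Theta(a)$.

Any two actions with $V(a)>\Theta(a)$ are within $2r_s$ of each other, so at most $(3\Lambda^t)^d$ of them belong to $\mathcal A$. Let $M$ be the number of pairs $(a,\tau)$ for which $J(a,\tau,\Theta(a))$ holds. Then
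$$\mathbb E_sM\le(t+1)(3\Lambda^t)^d/p .$$
For large $y$, Markov's inequality gives $2^KM\le2^{y/3}$ except with probability $2^{-y/4}$.

*Step 3: the competitive candidates cover the live tree.* Assume $Q(h,s,y)$ and the conclusions of Steps 1 and 2. Let $a'$ be $(u,\delta)$-live at $h$. By Lemmas 4.4(b) and 3.3, $a'\in P$. Choose $a\in\mathcal A$ within $r_{s+t}$ of $a'$, and a $K$-good scale $\tau\in[s,s+t]$ for $ha$.

On $X(ha)$, define $\tilde u(h,a,z)=u(h,a',z)$. Since $|a-a'|\le r_\tau$, Lemmas 4.4(b) and 3.3 at scale $\tau$ give
$$E_\delta(\tilde u;ha)\subset E_{K\delta_\tau}(u^\tau;ha),\qquad T_\delta(\tilde u;ha)\subset T^\tau_K(ha).$$
As $a'$ is live, some $\bar x\in E_\delta(\tilde u;ha)$ has
$$\tilde u_i(\bar x)\ge\theta_\delta(u;h)-\delta\ge\Theta(a)-\delta .$$
By Lemma 4.4(b), $u_i^\tau(\bar x)\ge\Theta(a)-K\delta_\tau$. Thus $(a,\tau)$ is one of the $M$ pairs.

Moreover, $T_\delta(u;ha')\subset U^\tau_K(ha)$, and this set meets at most $2^K$ cubes of scale $s$. Hence $N_s(T_\delta(u;h))\le2^KM$. The three failure probabilities total at most $e^{-y^{4/3}}+2^{-y}+2^{-y/4}\le2^{-y/8}$, which proves (7).

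*Step 4: the size is halved.* Assume (7). By Lemmas 4.4(b) and 3.3, $T^s_y(h)$ is closed for both $u^{s+2t}$ and $u$, with tolerance $y\delta_s/2$. On this set, $Q(h,s,y)$ gives $|u-u^{s+2t}|\le y\delta_{s+2t}$. For large $y$ we have $4y\delta_{s+2t}\le\delta$, so Lemma 3.2 yields
$$T^{s+2t}_{2y}(h)\subset T_\delta(u;h)\subset T^s_y(h).$$
Consequently,
$$N_{s+2t}\big(U^{s+2t}_{2y}(h)\big)\le3^d\Lambda^{2dt}2^{y/3}\le2^{y/2}.$$
By (4), the slope $\Delta_{s+2t}$ on $U^{s+2t}_{2y}(h)$ is at most
$$4^{-t}y^{7/8}+2(y+2t)^{3/4}\le(y/2)^{7/8}.$$
This verifies the conditions defining the size for $y/2\le A\le2y$. For $A>2y\ge y+2C_1t$, they follow from Lemma 4.4(c). □

*Proof of Proposition 4.6.* By backward induction, Lemma 4.7 applies to $h$. We conclude with a drift argument. Choose $\gamma\le\gamma_0$ with $2\gamma(\lambda+C_1)\le1/32$, and then take $K$ large. Define stopping times from $\tau_0=s$ as follows, writing $\tau=\tau_j$ and $y=Y_\tau(h)$.

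If $y>K$, put $\tau_{j+1}=\tau+L$ with $L=2\lceil\gamma y\rceil$. Lemma 4.7, Lemma 4.4(d) and Cauchy–Schwarz give
$$\mathbb E_\tau\,2^{\lambda L+Y_{\tau+L}(h)}\le2^{\lambda L}\big(2^{y/2+1}+2^{-y/16}\,2^{y+C_1L+1}\big)\le2^y .$$

If $y\le K$, put $\tau_{j+1}=\tau+l$, where $l$ is the first index at which $Q_l(h,\tau,K)$ fails. If there is none, then $\tau$ is $K$-good and all later stopping times are set to $\infty$. By Lemma 4.4(a), (d) and Cauchy–Schwarz,
$$\mathbb E_\tau\Big[2^{\lambda(\tau_{j+1}-\tau)+Y_{\tau_{j+1}}(h)};\ \tau_{j+1}<\infty\Big]\le\sum_{l\ge1}2^{\lambda l+K+C_1l+1}e^{-(K+l)^{4/3}/2}\le1 .$$

Let $\Phi_j=2^{\lambda(\tau_j-s)+Y_{\tau_j}(h)}$ when $\tau_j<\infty$, and $\Phi_j=0$ otherwise. The two estimates show that $(\Phi_j)$ is a nonnegative supermartingale with $\Phi_0=2^{Y_s(h)}$. If no scale in $[s,s+t]$ is $K$-good, then some finite $\tau_j$ exceeds $s+t$, so $\sup_j\Phi_j\ge2^{\lambda t}$. The maximal inequality concludes the proof. □

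### 4.5 Complexity analysis

From now on, $h$ is the empty history.

**Lemma 4.8.** *For every $\lambda\ge1$, there are $K$ and $C_\lambda$ such that, for $s\ge2s_0$ and $0\le t\le s-s_0$,*
$$\mathbb P\big(\text{no scale in }[s-t,s]\text{ is }K\text{-good}\big)\le C_\lambda2^{-\lambda t}.$$

*Proof.* The sets $U^{s_0}_A$ lie in $[-1,2]^d$, which meets at most $C\Lambda^{ds_0}$ cubes of scale $s_0$. By (4) and (P2), the supremum of $\Delta_{s_0}$ on each cube has a uniform Gaussian tail. Since $8/7<2$, it follows that $\mathbb E\,2^{Y_{s_0}}\le C\Lambda^{ds_0}$.

Take $K$ from Proposition 4.6 with rate $\lambda+d\log_2\Lambda$. Suppose that $[s-t,s]$ contains no good scale.

If no $\tau\in[s_0,s-t)$ has $Y_\tau\le K$, then $[s_0,s]$ contains no good scale. This has probability at most
$$C\Lambda^{ds_0}\Lambda^{-d(s-s_0)}2^{-\lambda(s-s_0)}\le C2^{-\lambda t}.$$

Otherwise, let $\tau$ be the last such scale. Then $[\tau+1,s]$ contains no good scale. For each fixed $\tau$, Proposition 4.6 and Lemma 4.4(d) bound the probability of this case by
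$$\mathbb E\big[2^{Y_{\tau+1}};\,Y_\tau\le K\big]\,2^{-\lambda(s-\tau-1)}\le C_\lambda2^{-\lambda(s-\tau-1)}.$$
Summing over $\tau<s-t$ finishes the proof. □

**Lemma 4.9.** *For $s\ge2s_0$, $q\ge1$ and every integer $L\ge1$,*
$$\mathbb E\,N_s(T_{\delta_s}(u))^q\le C_q,\tag{8}$$
$$\mathbb P\big(\operatorname{diam}E_{\delta_{s+2L^2}}(u)>2r_s\big)\le Ce^{-cL}.\tag{9}$$

*Proof.* If $\tau\in[s-t,s]$ is $K$-good, then $T_{\delta_s}(u)\subset T^\tau_K$ by Lemmas 4.4(b) and 3.3. The count in (8) is then at most $2^K\Lambda^{dt}$. In all cases it is at most $(3\Lambda^s)^d\le3^d\Lambda^{2d(s-s_0)}$. Lemma 4.8 with $\lambda>2qd\log_2\Lambda$ gives (8).

For (9), take $K$ from Lemma 4.8 with $\lambda=1$, and take $p,l_0$ from Lemma 4.5. We may assume $L\ge l_0$. Let $\mathcal D$ be the event that the diameter in (9) is at most $2r_s$.

For $0\le j<L$, let $\tau_j$ be the first scale in $[s+2jL,\ s+(2j+1)L]$ whose size is at most $K$. By Lemma 4.8, all these scales exist except with probability $CL2^{-L}$. Say that trial $j$ *succeeds* if $\tau_j$ exists and
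$$\mathbb P_{\tau_j+L}(\mathcal D)\ge1-e^{-L}.$$
This is decided by the layers up to the start of the next window.

Given the layers up to $\tau_j$, the event $Q'$ of Lemma 4.5, for any admissible $\bar x$, implies $\mathcal D$. Its conditions on the next $L$ layers hold with probability at least $p$. By Lemma 4.4(a), its remaining conditions fail with probability at most $e^{-L}$. Trial $j$ therefore succeeds with conditional probability at least $p$. We obtain
$$\mathbb P(\mathcal D^c)\le CL2^{-L}+(1-p)^L+Le^{-L}.\qquad\square$$

*Proof of Theorem 4.1.* The oscillation of $B$ on a cube of side $2^{-n}$ is distributed as $2^{-\beta n}$ times its oscillation on the unit cube, which has a Gaussian tail. For large $\kappa$, a union bound shows that $(\omega_n)$ is valid with probability at least $1-\zeta$. Let $\Omega$ be this event. Since $\zeta$ is arbitrary, $u$ is also almost surely Hölder of every order below $\beta$.

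**(i)** Apply (9) with $L=\lceil s^{1/4}\rceil$. The Borel–Cantelli lemma and monotonicity in $\delta$ give $\operatorname{diam}E_\delta(u)\le\delta^{1/\beta-o(1)}$. Equilibria exist and their outcomes lie in every $E_\delta(u)$, so the outcome $x^*$ is unique. Stability follows because $E_\delta(w)\subset E_{3\delta}(u)$ whenever $|w-u|\le\delta$.

For the lower bound, equilibrium continuations belong to the sets $E_\delta$, so $\theta_\delta(u;x^*_{<i})\le u_i(x^*)$ for every $i$. Hence $E_\delta(u)$ contains each play $x=(x^*_{<k},a)$ with $|u(x)-u(x^*)|\le\delta$. Hölder continuity and the convexity of $X_k$ give $\operatorname{diam}E_\delta(u)\ge\delta^{1/\beta+o(1)}$.

**(ii)** Apply (8) at the largest $s$ with $\delta_s\ge\delta$. This scale satisfies $r_s\le\Lambda\delta^{1/\beta}$, and $s\ge2s_0$ whenever $\delta\le(\Lambda R)^{-2\beta}$.

**(iii)** On $\Omega$, correctness follows from Proposition 3.4. Let $M_n\le2^{dn}$ be the number of cells kept at round $n$. Round $n+1$ makes at most $2^dM_n$ queries.

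Put $z_n=(n+\mathcal L)^{1/(2\beta)}$, and let $s(n)$ be the largest integer with $\delta_{s(n)}\ge2\eta_n$. When $2^n\ge R$, we have $\eta_n\le C2^{-\beta n}\sqrt{n+\mathcal L}$, and hence
$$r_{s(n)}\le Cz_n2^{-n}.\tag{10}$$

Consider first the rounds with $2^n<R$ or $s(n)<2s_0$. They satisfy $2^n\le CR^2z_n$, and thus $n\le C\mathcal L$. Their values $M_n$ sum to at most $CR^{2d}\mathcal L^{d/(2\beta)}$.

In every other round, Proposition 3.4 and (10) give, on $\Omega$,
$$M_n\le Cz_n^d\,N_{s(n)}\big(T_{\delta_{s(n)}}(u)\big).$$
By (8), the right-hand side has $L^2$ norm at most $Cz_n^d$.

It remains to control the stopping time. Let $s_1=\max(2s_0,\lceil\log_\Lambda(4/\epsilon)\rceil)\le C\mathcal L$. By (10), there is $n_1\le C\mathcal L$ such that every $n\ge n_1$ satisfies $s(n)\ge s_1+cn$ and $2^{-n}\le\epsilon/4$. For such $n$, on $\Omega$, the algorithm stops by round $n$ whenever $\operatorname{diam}E_{\delta_{s(n)}}(u)\le2r_{s_1}$. By (9), this condition fails with probability at most $Ce^{-c\sqrt n}$. In particular, the algorithm stops almost surely on $\Omega$.

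Cauchy–Schwarz now gives
$$
\mathbb E[N\mathbf 1_\Omega]\le CR^{2d}\mathcal L^{d/(2\beta)}+C\sum_{n<n_1}z_n^d+C\sum_{n\ge n_1}z_n^de^{-c\sqrt n}\le C(R^{2d}+\mathcal L)\mathcal L^{d/(2\beta)} .
$$
Removing a null set from $\Omega$ and using $\mathbb P(\Omega)\ge1/2$ completes the proof. □

## 5 DISCUSSION

Theorem 4.1 concerns the perturbed game. It does not claim that the outcome is close to a prescribed equilibrium of $f$, and Example 2.3 rules out a uniform query bound for $f$ itself. For zero-sum games with a zero-sum perturbation, the two values differ by at most $\sigma\sup_X\|B\|_2$. There, the theorem replaces the worst-case power of $1/\epsilon$ by a power of its logarithm, for any number of alternations.

Part (i) also removes the usual choice between optimistic and pessimistic formulations. Any rule for resolving ties, or near-ties with vanishing tolerance, leads to the same limiting outcome, even if some subgames have several outcomes.

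The constants in the proof grow very quickly with $k$ and $d$, so the result is asymptotic and does not establish practical efficiency. We do not know whether the exponent $1+d/(2\beta)$ is optimal, or whether the dependence on $1/\sigma$ is polynomial when $\beta=\alpha$. The proof uses fresh noise at every scale and a supply of nearby actions at every move. It does not cover smooth perturbations, finite action sets, or the dependent feasible sets of [7, Section 4.2].

## 6 CONCLUSION

After an arbitrarily small fractional Brownian perturbation, every α-Hölder sequential game on compact convex action sets almost surely has a unique and stable equilibrium outcome. Its live tree has near-optimality dimension zero, and MultiDOO locates the outcome with polylogarithmically many evaluations. This answers the multi-player general-sum question of [7] in the smoothed model.
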